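# AP-observation Automata for Arbitrary Signals and δ-Complete Verification with Semialgebraic Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pruekprasert and Eberhart translate continuous-time Linear Temporal Logic (LTL) to automata that read one observation per sampling interval. Their soundness theorem allows at most one switch of one atomic proposition per interval, and their verification method is incomplete. We address both limitations. First, we give a translation that is exact for arbitrary signals. It has $2^m+1$ states for $m$ Until subformulas, which in the worst case is optimal up to one state. Second, we consider computable continuous differential inclusions with compact convex values, on a bounded semialgebraic state space with semialgebraic proposition regions. For every rational $\delta>0$, an algorithm certifies either that the system satisfies the formula, or that an extra velocity disturbance of size $\delta$ can violate it. The regions are not perturbed. They may be tangent or singular, and trajectories may cross their boundaries infinitely often in finite time.

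## 1 Introduction

In discrete time, LTL verification reduces to the emptiness problem for Büchi automata [2]. In continuous time, a formula also depends on what happens between samples, and a finite abstraction forgets most of this.

Pruekprasert and Eberhart [1] describe each atomic proposition (AP) on a sampling interval by one of four patterns, and build *AP-observation automata* over these patterns. Their soundness results [1, Theorem 2 and Corollary 3] assume that, within one sampling period, no AP switches twice and no two APs both switch. They leave open how to obtain a sound translation without this assumption, and they note that their method is incomplete for dynamical systems.

Known completeness results restrict the problem in other ways. Damm, Pinto and Ratschan [3] prove termination of LTL verification for robust systems in discrete time. The closest result for nonlinear continuous-time systems is due to Liu [4]. It also covers sampled-data control, but it needs two gaps: a disturbance on the dynamics and a margin that shrinks the AP regions. Benerecetti, Faella and Mogavero [5] keep the regions exact, for finite trajectories with polyhedral regions and a constant polyhedral set of velocities.

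More recently, Platzer and Qian [6] obtained approximate decidability for bounded-time safety. Imada et al. [7] gave a sound proof system for a negation-free temporal logic with closed predicates. Bahari Kordabad et al. [8] gave complete LTL certificates for diffusions, using hysteresis in the labels to exclude infinite switching.

**Contribution.** We prove two results.

1. *An exact translation with no assumption on signals* (Theorem 1). We extend the four patterns to eight, so that every signal has an observation word. Our automaton recognizes exactly the observation words that can hide a violation, and its size is optimal up to one state. We also show that the form used in [1], a nondeterministic automaton for the words that guarantee the formula, cannot always be exact with less than doubly exponential size (Proposition 1).

2. *Completeness for dynamical systems with exact regions* (Theorem 2). Suppose the dynamics is a computable continuous convex differential inclusion, the state space is bounded and semialgebraic, and the regions are semialgebraic. Then infinite-horizon LTL verification is decidable up to an arbitrarily small velocity disturbance. We assume no stability, no separation or smoothness of boundaries, and no bound on switching. Hence the disturbance level at which the formula starts to fail can be computed to any precision, within any given range (Corollary 2).

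The second result has two main ingredients. Semialgebraic sets can be cut into pieces in which any two points are joined at almost constant velocity. Also, the places where infinitely fast switching is possible are described by a fixed-point iteration, which terminates by a dimension argument.

Several ideas come from elsewhere. Building signals from finite concatenations, one-sided limits and dense shuffles goes back to Läuchli and Leonard [9], and to Burgess and Gurevich [10] and Reynolds [11] for temporal logic. Our cells refine Kurdyka's decomposition [12, 13], from which Kurdyka and Orro [14] obtained paths of almost minimal length; we need to control velocity instead. Straight shortcuts in convex sets are classical for linear hybrid automata [15]. Absorbing grid errors into a disturbance follows [4].

**Outline.** Section 2 states the problem, and Section 3 abstracts time and space. Section 4 gives the translation and Section 5 the verification algorithm. Section 6 contains an example. The longer proofs are in Appendix A.

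**Notations.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ and $\mathbb B^\circ$ for the closed and open unit balls, and $\operatorname{cl}$ for closure. Sums of sets are Minkowski sums. We freely use the Tarski–Seidenberg theorem: first-order definitions over the real field yield semialgebraic sets, effectively, and first-order sentences are decidable.

## 2 Dynamical Systems and LTL Specifications

### 2.1 LTL over Arbitrary Signals

Let $\mathrm{AP}$ be a finite set. A *signal* is any function $\varsigma\colon\mathbb R_{\ge0}\to2^{\mathrm{AP}}$. Formulas are built from $\top$ and $p\in\mathrm{AP}$ using $\neg$, $\lor$ and $\mathrm U$. The semantics is that of [1]. In particular, $\varsigma,t\vDash\alpha\,\mathrm U\,\beta$ iff there is a *witness* $t'\ge t$ such that $\beta$ holds at $t'$ and $\alpha$ holds throughout $[t,t')$. We abbreviate $\Diamond\psi=\top\,\mathrm U\,\psi$ and $\Box\psi=\neg\Diamond\neg\psi$.

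Fix a formula $\varphi$. Let $\mathcal U$ be its set of Until subformulas, and let $m=|\mathcal U|$.

### 2.2 Systems and the Verification Problem

A system $\Sigma$ has a set of trajectories $\sigma\colon\mathbb R_{\ge0}\to X$ and a labelling $P\colon X\to2^{\mathrm{AP}}$.

**Problem 1.** Determine whether $\Sigma\vDash\varphi$, that is, whether $P\circ\sigma,0\vDash\varphi$ for every trajectory $\sigma$.

Section 4 needs nothing more about $\Sigma$. Section 5 uses the following assumption.

**Assumption 1.**

1. The set $X\subseteq\mathbb R^n$ is bounded. It and the regions $\{x\in X: p\in P(x)\}$ are given by Boolean combinations of polynomial inequalities with rational coefficients. The initial state $x_{\rm in}\in X$ is rational.
2. The trajectories are the locally absolutely continuous $\sigma\colon\mathbb R_{\ge0}\to X$ with $\sigma(0)=x_{\rm in}$ and $\dot\sigma(t)\in F(\sigma(t))$ almost everywhere. Here $F$ maps $\mathbb R^n$ to nonempty compact convex sets and is continuous for the Hausdorff distance.
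3. The map $F$ is computable: at rational points it can be approximated to any precision by rational polytopes, and it has a computable modulus of continuity on bounded boxes.

A typical case is $F(x)=f(x)+W$, with $f$ a computable vector field and $W$ a rational polytope. As in [1], only solutions that remain in $X$ count as trajectories. For $\delta\ge0$, let $\Sigma_\delta$ be the system with $F(x)+\delta\mathbb B$ in place of $F(x)$ and with the same $X$, $x_{\rm in}$ and $P$.

### 2.3 A Local Description of the Semantics

A *valuation* is a set $\nu$ of APs and subformulas of $\varphi$ that respects $\top$, $\neg$ and $\lor$, and such that, for each $u=\alpha\,\mathrm U\,\beta\in\mathcal U$,
$$\beta\in\nu\ \Longrightarrow\ u\in\nu\ \Longrightarrow\ (\alpha\in\nu\text{ or }\beta\in\nu).$$
A valuation is determined by its intersections with $\mathrm{AP}$ and $\mathcal U$. If $\alpha\in\nu$ and $\beta\notin\nu$, we call $\nu$ *$u$-waiting* when $u\in\nu$, and *$u$-failing* when $u\notin\nu$.

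For a nonempty set $Y$ of valuations, we define two relations.

- $\nu\triangleright Y$ means the following for each $u=\alpha\,\mathrm U\,\beta$. If $\nu$ is $u$-waiting, then every member of $Y$ contains $\alpha$ and $u$. If $\nu$ is $u$-failing, then either every member of $Y$ is $u$-failing or some member lacks $\alpha$.
- $Y\triangleleft\nu$ means the following for each $u$. If every member of $Y$ is $u$-waiting, then $u\in\nu$. If every member is $u$-failing, then $u\notin\nu$.

Let $\ell$ map an interval to a finite set. Write $\ell^+(t)$ and $\ell^-(t)$ for the sets of values taken arbitrarily close to $t$, strictly on its right and on its left. These are exactly the values taken on any sufficiently small open interval on that side of $t$.

A labelling by valuations is *coherent* if $\ell(t)\triangleright\ell^+(t)$ and $\ell^-(t)\triangleleft\ell(t)$ wherever these sets are defined. A labelling of $\mathbb R_{\ge0}$ is *fair* if, for each $u$, there are arbitrarily late times that are not $u$-waiting. The definitions give
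$$\nu\triangleright\{\nu\},\qquad\text{and}\qquad Y\triangleleft\nu\ \text{ whenever }\nu\in Y.\tag{1}$$
So constant labellings are coherent. Coherent labellings of adjacent closed intervals can be concatenated when they agree at the common point.

**Lemma 1.** *Let $\ell$ label $\mathbb R_{\ge0}$ by valuations, and let $\varsigma(t)=\ell(t)\cap\mathrm{AP}$. Then $\ell$ is coherent and fair iff, for every $t$, $\ell(t)$ is the set of APs and subformulas that are true for $\varsigma$ at $t$.*

The proof is in Appendix A.1. We call this $\ell$ the *true labelling* of $\varsigma$.

## 3 System Abstraction

### 3.1 Chopping Arbitrary Signals

Fix $\tau>0$. We assign a *pattern* to every Boolean function on $[0,\tau]$. Four patterns are those of [1]:

- $\mathsf A$ if it is always true, and $\mathsf N$ if it is never true;
- $\mathsf Z$ if it is true exactly on some $[0,s]$ with $s<\tau$;
- $\mathsf E$ if it is false exactly on some $[0,s]$ with $s<\tau$.

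Any other function gets $\mathsf B$, $\mathsf S$, $\mathsf Z^*$ or $\mathsf E^*$, according as its end values are (true, true), (false, false), (true, false) or (false, true). Each of the eight patterns determines both end values.

The *chopping* $[\varsigma]_\tau$ is the word whose $k$-th letter lists the patterns of all APs on $[k\tau,(k+1)\tau]$. A *signal word* is a word over these letters in which each letter ends with the values that the next one starts with. It is *safe* if every signal with this chopping satisfies $\varphi$ at time $0$. Thus an automaton is sound in the sense of [1] iff all signal words it accepts are safe.

### 3.2 Almost Convex Cells

Patterns forget the geometry of the regions, and Section 6 shows that this loss can persist for every $\tau$. For completeness we therefore also abstract space.

A path $\gamma\colon[0,1]\to\mathbb R^n$ from $x$ to $x'$ is *$\varepsilon$-straight* if the map $t\mapsto\gamma(t)-x-t(x'-x)$ is $\varepsilon|x'-x|$-Lipschitz. A semialgebraic set $C$ is *$\varepsilon$-convex* if some semialgebraic map $C\times C\times[0,1]\to C$ gives an $\varepsilon$-straight path between any two of its points.

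**Lemma 2.** *For every $\varepsilon>0$, every bounded semialgebraic set has a finite partition into locally closed $\varepsilon$-convex sets. For rational input, such a partition can be computed.*

The proof is in Appendix A.2. Under Assumption 1, apply the lemma to each level set of $P$, and call the resulting pieces of $X$ *cells*.

A *type* $y$ consists of a cell $C_y$ and a valuation whose APs are those true on $C_y$. Let $T$ be the finite set of types. The notions of Section 2.3 apply to types through their valuations.

### 3.3 Paths and Sketches

Let $V\subseteq\mathbb R^n$ be a nonempty bounded open convex set of velocities, defined by a first-order formula with rational coefficients. An *event* is a pair $e=(x,t)\in\mathbb R^n\times\mathbb R$. We write $e\in C$ for $x\in C$, and put
$$(x,t)\prec(x',t')\iff t<t'\ \text{ and }\ \frac{x'-x}{t'-t}\in V.$$
This relation is transitive and open. Its closure $\preceq$, given by $t\le t'$ and $x'-x\in(t'-t)\operatorname{cl}V$, is also transitive. Since $V$ is bounded, comparable events that are close in time are close in space.

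A *$V$-sketch* on $[a,b]$, where $a\le b$, consists of:

- a coherent labelling $\ell\colon[a,b]\to T$;
- a closed set $D\subseteq[a,b]$ containing $a$ and $b$, such that $\ell$ is constant on the closure of each *gap*, meaning each component of $[a,b]\setminus D$;
- for each $t\in D$, an event $e(t)\in C_{\ell(t)}$ with time $t$, such that $e(s)\preceq e(t)$ for $s<t$.

Its *ends* are $(e(a),\ell(a))$ and $(e(b),\ell(b))$. Its *support* is the set of values of $\ell$. It is a *$V$-path* if $D=[a,b]$ and $e(s)\prec e(t)$ for all $s<t$.

**Lemma 3.** *Suppose the cells are $\varepsilon$-convex and $V\subseteq M\mathbb B$. The positions of a $V$-sketch extend to a Lipschitz curve $\gamma$ on $[a,b]$ with $\gamma(t)\in C_{\ell(t)}$ everywhere and $\dot\gamma\in\operatorname{cl}V+\varepsilon M\mathbb B$ almost everywhere.*

*Proof.* Let $\gamma_0$ interpolate linearly across the gaps. By transitivity of $\preceq$, all its difference quotients lie in $\operatorname{cl}V$. Both ends of a gap lie in the cell of the gap's type, so we can define $\gamma$ there by a rescaled $\varepsilon$-straight path in that cell. Then $\gamma-\gamma_0$ vanishes on $D$ and is $\varepsilon M$-Lipschitz on the closure of each gap. Hence it is $\varepsilon M$-Lipschitz on $[a,b]$. ∎

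## 4 Exact AP-observation Automata

We define an automaton $\mathcal A_\varphi$ that searches for violations. Its states are an initial state $q_0$ and the subsets of $\mathcal U$. Each coherent labelling $\ell$ of $[0,\tau]$ by valuations gives a transition
$$\ell(0)\cap\mathcal U\ \xrightarrow{\ o\ }\ \ell(\tau)\cap\mathcal U,$$
where $o$ lists the patterns of the APs in $\ell$. Its *mark* is the set of $u$ such that some $\ell(t)$ is not $u$-waiting. If $\varphi\notin\ell(0)$, we also add this transition with source $q_0$. A run is accepting if every $u\in\mathcal U$ belongs to infinitely many of its marks.

**Theorem 1.** *The automaton $\mathcal A_\varphi$ has $2^m+1$ states. It rejects a signal word $w$ iff every signal $\varsigma\colon\mathbb R_{\ge0}\to2^{\mathrm{AP}}$ with $[\varsigma]_\tau=w$ satisfies $\varsigma,0\vDash\varphi$. Its marked transition relation is decidable in space polynomial in $|\varphi|+|\mathrm{AP}|$.*

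*Proof.* Suppose a signal with chopping $w$ violates $\varphi$. Cutting its true labelling at the multiples of $\tau$ gives a run on $w$, which is accepting by Lemma 1.

Conversely, take an accepting run on $w$ and a labelling witnessing each transition. Consecutive labellings agree at their junction on $\mathcal U$, because they share a state. They agree on $\mathrm{AP}$, because $w$ is a signal word. So they concatenate to a coherent labelling, which is fair by acceptance. By Lemma 1 it is the true labelling of a signal with chopping $w$, and this signal violates $\varphi$.

For the last claim we use Reynolds's theorem [11]: satisfiability of temporal logic with strict Until and Since over $(\mathbb R,<)$, with arbitrary valuations, is in PSPACE. Take one variable for each AP and subformula, and two variables that hold only at the two ends of an interval. Strict Until and Since express that a Boolean condition holds on a right or left neighbourhood, so they express coherence on the interval. They also express the patterns, the end values and the mark. The resulting formula has polynomial size. All nondegenerate compact intervals are order-isomorphic, so it is satisfiable iff the transition exists. ∎

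With the dual (universal co-Büchi) acceptance condition, $\mathcal A_\varphi$ is therefore sound in the sense of [1]. It accepts every signal word that any sound automaton accepts.

**Corollary 1.** *Let $\mathcal S$ be a finite transition system whose runs read signal words, including the chopping of every trajectory of $\Sigma$. The product of $\mathcal S$ and $\mathcal A_\varphi$ has no accepting run iff all words of $\mathcal S$ are safe. In that case $\Sigma\vDash\varphi$.*

The next result, proved in Appendix A.3, explains why we recognize violations. It applies to nondeterministic automata whose acceptance depends only on the set of transitions taken infinitely often.

**Proposition 1.** *For each $k\ge1$ there are formulas of size $O(k)$ with the following properties.*

1. *One has $m=k$, and recognizing its unsafe signal words requires $2^k$ states.*
2. *One has $m=k+2$, and recognizing its safe signal words requires $2^{2^k}$ states. This holds even on words using only $\mathsf A,\mathsf Z,\mathsf E,\mathsf N$, when several APs may switch in one interval.*

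*Remark.* We do not use the consistency table of [1], because switching instants need more care. If $p$ has pattern $\mathsf Z$, then $\neg p$ has pattern $\mathsf E$, and the table gives $p\,\mathrm U\,\neg p$ the pattern $\mathsf A$. Yet this formula is false at the start of the interval, since $\neg p$ has no first instant.

## 5 System Verification

Assumption 1 is in force throughout this section.

### 5.1 Finite Chains for Infinite Switching

Fix the cells and a velocity set $V$. For each nonempty $Y\subseteq T$ we will define two sets of events, $R_Y$ and $L_Y$. Informally, all types of $Y$ can accumulate on the right of an event of $R_Y$, and on the left of an event of $L_Y$.

A *node* is a pair $(e,y)$ with $e\in C_y$. A *link* from a node $(e,y)$ to a node $(e',y')$ requires $e\prec e'$ and one of the following:

- $y=y'$ (a *constant* link, with label $\emptyset$);
- $y\triangleright Y$, $y'\in Y$ and $e\in R_Y$ (label $Y$);
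- $y\in Y$, $Y\triangleleft y'$ and $e'\in L_Y$ (label $Y$).

A *chain* is a nonempty finite sequence of nodes joined by links. Its *ends* are its first and last nodes. Its *support* consists of the types of its nodes and the members of its labels. A *$Y$-chain* has support contained in $Y$ and has no link labelled $Y$. It therefore involves $R_{Y'}$ and $L_{Y'}$ only for $Y'\subsetneq Y$.

A family of chains *accumulates after* $e$ if it has members whose first event $e'$ satisfies $e\prec e'$ and whose last time is arbitrarily close to the time of $e$. Accumulation *before* $e$ is defined symmetrically. We use the same terms for families of sketches and of single events.

We define $R_Y$ and $L_Y$ by induction on $|Y|$.

1. A *$Y$-loop* is a $Y$-chain with support $Y$ whose first and last types are equal.
2. Let $G=(G^-,G^+)$ be a pair of sets of events, and let $y\in Y$. A *$(G,y)$-excursion* is a $Y$-chain with $y$ in its support, with first event in $G^-$ and last event in $G^+$, whose last type $z$ satisfies $z\triangleright Y$.
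3. Define a pair $\Gamma(G)$ as follows. Its $+$ component consists of the $e\in G^+$ such that, for every $y\in Y$, the $(G,y)$-excursions accumulate after $e$. Its $-$ component consists of the $e\in G^-$ such that, for every $y\in Y$, they accumulate before $e$. For each cell $C$, put
$$G_{Y,C}=\Gamma^{2n+4}(C\times\mathbb R,\ C\times\mathbb R).$$
4. Put $e\in R_Y$ if the $Y$-loops, or the events of some $G^+_{Y,C}$, accumulate after $e$. Put $e\in L_Y$ if one of these same families accumulates before $e$.

The next three lemmas show that chains are computable and lie between paths and sketches. They are proved in Appendices A.4–A.6.

**Lemma 4.** *Each $G_{Y,C}$ is a fixed point of the corresponding $\Gamma$. For given end types and support, the set of pairs of events joined by a chain with these data is semialgebraic and computable.*

**Lemma 5.** *For every $V$-path there is a chain with the same ends and support.*

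**Lemma 6.** *For every chain there is a $V$-sketch with the same ends and support.*

### 5.2 The Verification Graph

Let $\delta>0$ be rational. Compute a rational $r>0$ and a finite set $Q$ of rational points such that:

- every point of $X$ is within $r$ of a point of $Q$;
- $F(x)$ is within Hausdorff distance $\delta/8$ of $F(c)$ whenever $c\in Q$ and $|x-c|\le3r$.

For $c\in Q$, compute a rational polytope $W_c$ within $\delta/8$ of $F(c)$, and put $V_c=W_c+\frac\delta2\mathbb B^\circ$. Then
$$F(x)\subseteq V_c\quad\text{and}\quad\operatorname{cl}V_c+\tfrac\delta4\mathbb B\subseteq F(x)+\delta\mathbb B\qquad\text{whenever }|x-c|\le3r.\tag{2}$$

Choose a rational $M$ with $W_c+\delta\mathbb B\subseteq M\mathbb B$ for all $c$. Compute $\varepsilon$-convex cells for $\varepsilon=\delta/(8M)$. This fixes $T$. Now put
$$\tau=\frac r{2M},\qquad\theta=\frac{\tau}{(m+1)|T|},\qquad\eta=\min\Bigl(r,\frac{\delta\theta}8\Bigr),$$
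and cover $X$ by finitely many rational cubes of diameter at most $\eta$.

A *move* is a chain for some $V_c$ that starts within distance $r$ of $c$ and lasts at most $2\tau$. Its *mark* is the set of $u\in\mathcal U$ such that some type in its support is not $u$-waiting.

The graph $\mathcal H$ has a vertex $(y,q)$ for each type $y$ and cube $q$. It also has an initial vertex $(y,\mathrm{in})$ for each type $y$ with $x_{\rm in}\in C_y$ whose valuation omits $\varphi$. Consider a move from type $y$ to type $y'$ that ends in a cube $q'$. It gives an edge to $(y',q')$, carrying the move's mark, from each of the following:

- the initial vertex $(y,\mathrm{in})$, if it exists and the move starts at position $x_{\rm in}$;
- the vertex $(y,q)$, if the move starts in $q$ and its first link is constant and lasts at least $\theta$.

An infinite path from an initial vertex is *accepting* if every $u\in\mathcal U$ belongs to infinitely many of its marks.

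**Theorem 2.** *Under Assumption 1, for every formula $\varphi$ and rational $\delta>0$, the finite graph $\mathcal H$ is computable and has the following properties.*

1. *If $\mathcal H$ has no accepting path, then $\Sigma\vDash\varphi$.*
2. *If $\mathcal H$ has an accepting path, then $\Sigma_\delta\nvDash\varphi$.*

*Proof.* By Lemma 4, the existence of an edge with a given mark is a first-order sentence over the reals. So $\mathcal H$ is computable.

(1) Let a trajectory $\sigma$ of $\Sigma$ violate $\varphi$. Label each time by its cell and its true valuation. For each $k\ge1$ and each $u$, select a time in $[k\tau,(k+1)\tau]$ that is not $u$-waiting, if there is one. This interval has a subinterval of length $\tau/(m+1)$ with no selected time in its interior. Among the $|T|+1$ times that divide the subinterval into equal parts, two have the same type. Call them $s_k<t_k$, so that $t_k-s_k\ge\theta$. Put $s_0=t_0=0$.

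For $k\ge0$, choose $c\in Q$ within $r$ of $\sigma(s_k)$. The speed of $\sigma$ is at most $M$, and $s_{k+1}-s_k\le2\tau$. So $\sigma$ stays within $2r$ of $c$ on $[s_k,s_{k+1}]$, and by (2) its velocity lies in $V_c$ almost everywhere there. Averages of such velocities lie in the open convex set $V_c$. By Lemma 1, this piece of $\sigma$ is therefore a $V_c$-path.

Apply Lemma 5 on $[t_k,s_{k+1}]$. For $k\ge1$, prepend the constant link from $s_k$ to $t_k$. The resulting moves form an infinite path of $\mathcal H$ from an initial vertex. The type of every selected time lies in the support of a move covering that time. Since the true labelling is fair, the path is accepting.

(2) Take an accepting path and a move for each edge. Use Lemma 6 to turn each move into a $V_c$-sketch, keeping the first link of each non-initial move as a gap. Shift the sketches in time so that they follow one another from time $0$.

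Each non-initial sketch starts with the same type, and in the same cube, as the end of the preceding sketch. Replace its first position by that end position. The position stays in the same cell, and the velocity across the first gap changes by at most $\eta/\theta\le\delta/8$. So the result is a sketch for $V_c+\frac\delta8\mathbb B$.

By Lemma 3, each sketch extends to a curve in $X$ with velocity in $\operatorname{cl}V_c+\frac\delta4\mathbb B$. This curve starts within $r+\eta\le2r$ of $c$ and travels at most $2\tau M=r$. By (2), it solves the inclusion of $\Sigma_\delta$.

The curves join continuously, and each after the first lasts at least $\theta$. So they form a trajectory $\sigma$ of $\Sigma_\delta$ on all of $\mathbb R_{\ge0}$. The concatenated labelling is coherent and has AP part $P\circ\sigma$. It is fair, because the supports were preserved and the path is accepting. By Lemma 1 it is the true labelling, so $\sigma$ violates $\varphi$. ∎

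In particular, if $\Sigma_\delta\vDash\varphi$ for some $\delta>0$, then running the test with gaps $1,\frac12,\frac14,\dots$ eventually proves $\Sigma\vDash\varphi$. Define
$$\delta^*=\sup\{\delta\ge0:\Sigma_\delta\vDash\varphi\}\in[0,\infty],\qquad\text{with }\sup\emptyset=0.$$

**Corollary 2.** *Under Assumption 1, $\min(\delta^*,d)$ can be computed to any precision for every rational $d>0$. There is also a procedure that decides whether $\Sigma_\delta\vDash\varphi$ for every rational $\delta\ge0$ other than $\delta^*$.*

*Proof.* The set of trajectories grows with $\delta$. For rationals $0\le a<b$, apply Theorem 2 to $\Sigma_a$ with gap $b-a$. It certifies either $\Sigma_a\vDash\varphi$, so that $\delta^*\ge a$, or $\Sigma_b\nvDash\varphi$, so that $\delta^*\le b$. Repeated trisection of $[0,d]$ gives the first claim.

For the second, try $(a,b)=(\delta,\delta+2^{-j})$ and, when $\delta\ge2^{-j}$, also $(\delta-2^{-j},\delta)$, for $j=0,1,\dots$. If $\delta\ne\delta^*$, one of these tests eventually gives a verdict about $\Sigma_\delta$. ∎

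The gap cannot be removed for this class of inputs. Take $X=[-2,2]$, $x_{\rm in}=0$ and $\dot x=c-x$, with $c\in[0,1]$ a computable real. Then $\Box(x\le0)$ holds iff $c=0$, which is undecidable.

## 6 Illustrative Example

Let $X=[-4,4]^2$, $x_{\rm in}=(0,-1)$ and
$$\dot x=w-x,\qquad w\in[-1,1]\times[2,3].$$
Let $p$ mean $x_2>2x_1^2$ and let $q$ mean $x_2<x_1^2$. The two boundaries are tangent at the origin. Consider $\varphi=\Box(\neg p\lor\Box\neg q)$.

For $h=x_2-x_1^2$ we have
$$\dot h=-h+w_2+x_1^2-2x_1w_1\ \ge\ -h+w_2-w_1^2.$$
In $\Sigma_{1/4}$ we have $w_2-w_1^2\ge\frac74-\frac{25}{16}>0$, so $h$ stays positive once it is positive. Since $p$ implies $h>0$ and $q$ means $h<0$, we get $\Sigma_{1/4}\vDash\varphi$. Theorem 2 with $\delta=1/4$ therefore certifies $\Sigma\vDash\varphi$.

No sampling period makes the pattern abstraction succeed. Trajectories along the axis $x_1=0$ can reach the origin at any time in $[\ln\frac43,\ln\frac32]$. So for every $\tau$, one of them does so strictly between two samples. There $p$ has pattern $\mathsf E$ and $q$ has pattern $\mathsf Z^*$, and the assumption of [1] fails. The word is also unsafe, since a signal with these patterns can make $p$ and $q$ true together. A margin on the labels, as in [4], fails too: after any shrinking of the regions of $\neg p$ and $\neg q$, neither contains the origin.

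Infinite switching cannot be ignored either. Let $a$ mean $x_1>0$ and $b$ mean $x_1<0$, and consider
$$\Box(\neg a\land\neg b)\ \lor\ (\neg b\,\mathrm U\,a)\ \lor\ (\neg a\,\mathrm U\,b).$$
Every trajectory with finitely many switches in bounded time satisfies this formula. A trajectory that begins with $x_1(t)=\frac14t^2\sin(1/t)$ violates it.

## 7 Conclusions

AP-observation automata can be made exact for arbitrary signals, with a worst-case number of states that is optimal up to one. Under Assumption 1, verification is moreover complete up to a disturbance on the velocities alone. Theorem 2 is a decidability result: we give no useful bound on its running time and have not implemented it. Efficient algorithms and controller synthesis for semialgebraic regions are left for future work.

## A Omitted Proofs

### A.1 Proof of Lemma 1

Fix $u=\alpha\,\mathrm U\,\beta$, and suppose first that $\ell$ is the true labelling.

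If $t$ is $u$-waiting, it has a witness $t'>t$, and both $\alpha$ and $u$ hold on $[t,t')$. A witness is not $u$-waiting, so this also gives fairness. If $t$ is $u$-failing and $\alpha$ holds on some $(t,t')$, then $u$, and hence $\beta$, is false there; otherwise $u$ would hold at $t$. This proves the conditions on the right.

If all times of some $(s,t)$ are $u$-waiting, their witnesses are at least $t$, so $u$ holds at $t$. If they are all $u$-failing, then $u$ is false at $t$; otherwise it would hold on $(s,t)$. This proves the conditions on the left.

Conversely, let $\ell$ be coherent and fair. We use induction on subformulas, where only the Until case is not immediate. Assume $\alpha$ and $\beta$ are labelled correctly. At times that are neither $u$-waiting nor $u$-failing, $u$ is labelled correctly by the definition of a valuation.

Let $t$ be $u$-waiting, and let $s$ be the supremum of the $s'$ such that all of $[t,s']$ is $u$-waiting. Fairness gives $s<\infty$. We have $u\in\ell(s)$, trivially if $s=t$ and by the left condition otherwise. If $\beta\in\ell(s)$, then $s$ is a witness for $t$. Otherwise $s$ is $u$-waiting, so the labels on a right neighbourhood of $s$ contain $\alpha$ and $u$. By maximality of $s$, one of these labels contains $\beta$, and its time is a witness.

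Let $t$ be $u$-failing, and define $s$ in the same way using $u$-failing times. If $s=\infty$, there is no witness. Otherwise $u\notin\ell(s)$, so $\beta$ is false on $[t,s]$. Either $\alpha$ is false at $s$, or $s$ is $u$-failing. In the latter case, the right condition and maximality of $s$ show that $\alpha$ is false arbitrarily soon after $s$. In both cases no time after $s$ is a witness. ∎

### A.2 Proof of Lemma 2

We use the following form of the L-regular decomposition theorem [12, 13]. Every bounded semialgebraic subset of $\mathbb R^n$ is a finite disjoint union of sets, each of which is, in suitable orthonormal coordinates, one of the following:

- a point;
- the graph of a map $f\colon\Omega\to\mathbb R^{n-d}$, where $\Omega\subseteq\mathbb R^d$ and $0<d<n$;
- a band $\{(v,s):v\in\Omega,\ f(v)<s<g(v)\}$, where $\Omega\subseteq\mathbb R^{n-1}$ and $f<g$.

Here $\Omega$ is open and semialgebraic, and $f,g$ are semialgebraic $C^1$ maps with bounded derivatives.

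We use induction on $n$, for all $\varepsilon$ at once. For $n\le1$, points and intervals suffice. In general, it is enough to treat one graph or band. Let $\Lambda$ bound the norms of its derivatives, and choose $\kappa\in(0,1)$ with $(8\Lambda+17)\kappa\le\varepsilon$.

Partition $\Omega$ into finitely many semialgebraic sets on each of which $Df$, and $Dg$ in the band case, stays within $\kappa$ of a constant linear map of norm at most $\Lambda$. By induction, refine these into locally closed $\kappa$-convex sets $\Omega'$. The part of the graph or band above $\Omega'$ is locally closed. We show that it is $\varepsilon$-convex.

Take two of its points $x,x'$, at distance $\lambda$. Let $b$ be the $\kappa$-straight path in $\Omega'$ between their projections. For a function $h$ on $[0,1]$, let $\bar h$ be the affine function with the same end values. Almost everywhere, $|b'-\bar b'|\le\kappa\lambda$ and $|b'|\le2\lambda$.

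By the chain rule, the derivative of the Lipschitz function $f_1=f\circ b$ stays within $(\Lambda+2)\kappa\lambda$ of a constant. So does its mean. Hence
$$f_1-\bar f_1\ \text{ is $\mu$-Lipschitz},\qquad\mu=2(\Lambda+2)\kappa\lambda.$$
For a graph, the path $(b,f_1)$ is therefore $\varepsilon$-straight.

For a band, put $w=g\circ b-f_1>0$. The function $w-\bar w$ is $2\mu$-Lipschitz and vanishes at $0$ and $1$. Thus
$$|w-\bar w|\le2\mu\min(t,1-t)\le4\mu\,t(1-t).$$
Let $h$ be the affine function joining the last coordinates of $x$ and $x'$, and put $\rho=(h-\bar f_1)/\bar w$. Then $0<\rho<1$. So the path $(b,\ f_1+\rho w)$ joins $x$ to $x'$ inside the band, above $\Omega'$.

Differentiation and the inequality $\bar w^2\ge4t(1-t)w(0)w(1)$ give
$$|\rho'|=\frac{|\rho(1)-\rho(0)|\,w(0)w(1)}{\bar w^2}\le\frac1{4t(1-t)}.$$
The last coordinate of the path deviates from $h$ by
$$f_1+\rho w-h=(f_1-\bar f_1)+\rho\,(w-\bar w).$$
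The derivative of this expression is bounded by $\mu+2\mu+\mu$. So the deviation of the whole path from the straight segment has Lipschitz constant at most $\kappa\lambda+4\mu=(8\Lambda+17)\kappa\lambda\le\varepsilon\lambda$. All these formulas are semialgebraic in $(x,x',t)$.

It remains to compute a partition. For a fixed shape of the formulas defining the pieces and their path maps, all required properties are first-order conditions on the coefficients. They have a real solution, hence a real algebraic one, and real algebraic numbers are definable with rational coefficients. We can therefore enumerate candidate definitions and test each until one succeeds. ∎

### A.3 Proof of Proposition 1

Both parts use the standard fooling-set argument. If two accepting runs reach the same state after two prefixes, the remaining suffixes can be exchanged.

(1) Take $\neg(\Diamond p_1\land\dots\land\Diamond p_k)$. For $I\subseteq\{1,\dots,k\}$, let the letter $o_I$ give $p_i$ the pattern $\mathsf S$ if $i\in I$, and $\mathsf N$ otherwise. The word $o_I\,o_{J^c}\,o_\emptyset^\omega$ is unsafe iff $J\subseteq I$. Choose an accepting run for each word with $I=J$. The states reached after the first letter must then be distinct for the $2^k$ sets $I$.

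(2) Take
$$\Diamond(a\land\chi)\leftrightarrow\Diamond(b\land\chi),\qquad\chi=\bigwedge_{i=1}^k\bigl(d_i\leftrightarrow\Diamond(h_i\land\neg g_i)\bigr).$$
For $I\subseteq\{1,\dots,k\}$, the *$a$-block* of $I$ has four letters. They successively raise the $d_i$ with $i\in I$, raise $a$, lower $a$, and lower these $d_i$. Raising uses $\mathsf E$, lowering uses $\mathsf Z$, and all other APs stay false. Define $b$-blocks likewise.

For families $\mathcal I,\mathcal J$ of such sets, form a word from the $a$-blocks of $\mathcal I$, followed by the $b$-blocks of $\mathcal J$. Append one letter raising all $g_i$ and $h_i$, and keep everything constant afterwards.

In a signal with this chopping, the set $I_0$ of indices for which $h_i$ rises strictly before $g_i$ can be any subset of $\{1,\dots,k\}$. The formula holds iff $I_0$ belongs to both families or to neither. So the word is safe iff $\mathcal I=\mathcal J$. Accepting runs for the $2^{2^k}$ words with $\mathcal I=\mathcal J$ must therefore reach distinct states after the $a$-blocks. ∎

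### A.4 Proof of Lemma 4

*Chains can be shortened.* Given a chain, protect its two ends. For each type in its support, also protect a node of that type, or both ends of a link whose label contains it. At most $2|T|+2$ nodes are protected.

Consider the stretch between two consecutive protected nodes, including both. Whenever two non-adjacent nodes in it have the same type, replace the part between them by a constant link. This is allowed because $\prec$ is transitive. In the end each type occurs at most twice in each stretch. The new chain has the same ends and support, no new nonempty label, and at most $2|T|(2|T|+1)$ links.

So the existence of a chain, or of a $Y$-chain, with given ends and support is first-order definable from the sets $R_{Y'},L_{Y'}$ that it may use. Accumulation is also a first-order condition. By induction on $|Y|$, all iterates of $\Gamma$ and the sets $R_Y,L_Y$ are semialgebraic and computable. This proves the second claim.

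*The iteration stops.* Let $G_i=\Gamma^i(C\times\mathbb R,C\times\mathbb R)$ and
$$\Delta_i=(G_i^-\setminus G_{i+1}^-)\cup(G_i^+\setminus G_{i+1}^+).$$
Whether $e$ belongs to a component of $\Gamma(G)$ depends only on $G$ in an arbitrarily small neighbourhood of $e$. If $e\notin\operatorname{cl}\Delta_i$, then $G_i$ and $G_{i+1}$ agree near $e$, so $e\notin\Delta_{i+1}$. Hence $\Delta_{i+1}\subseteq\operatorname{cl}\Delta_i$.

Each component of $G_i$ decreases with $i$, so no event lies in three of the sets $\Delta_i$. Therefore
$$\Delta_{i+2}\subseteq(\operatorname{cl}\Delta_{i+1}\setminus\Delta_{i+1})\cup(\operatorname{cl}\Delta_i\setminus\Delta_i).$$
Every nonempty semialgebraic set $A$ satisfies $\dim(\operatorname{cl}A\setminus A)<\dim A=\dim\operatorname{cl}A$ [16, Section 2.8]. So $\dim\Delta_{i+2}<\dim\Delta_i$ whenever $\Delta_i\ne\emptyset$. As $\dim\Delta_0\le n+1$, we get $\Delta_{2n+4}=\emptyset$. ∎

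### A.5 Proof of Lemma 5

Fix a $V$-path. We prove the following for every nonempty $Y\subseteq T$ and every time $t$:
$$\ell^+(t)=Y\ \Rightarrow\ e(t)\in R_Y,\qquad\qquad\ell^-(t)=Y\ \Rightarrow\ e(t)\in L_Y.\tag{3}$$

*From (3) to chains.* Let $[a,b]$ be a subinterval. Suppose (3) is known for the sets $\ell^+(t)$ with $a\le t<b$ and the sets $\ell^-(t)$ with $a<t\le b$.

For each $t$, choose a neighbourhood in which only types of $\ell^+(t)$ occur to the right of $t$, and only types of $\ell^-(t)$ to its left. By compactness (Cousin's lemma), $[a,b]$ has a finite subdivision in which each piece $[s,t]$ lies in the neighbourhood of $s$ or in that of $t$.

In the first case, the types on $(s,t]$ are exactly $\ell^+(s)$. Coherence and (3) then give a link with that label. In the second case we get a link labelled $\ell^-(t)$. This yields a chain with the same ends and support as the path on $[a,b]$. We call it a *decomposition* of $[a,b]$. In particular, (3) implies the lemma.

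*Proof of (3).* We use induction on $|Y|$. Suppose $Y=\ell^+(t_0)$ or $Y=\ell^-(t_0)$. Let $I$ be an arbitrarily short open interval adjacent to $t_0$ on that side, containing only types of $Y$. It suffices to find, on the path over $I$, a $Y$-loop or an event of some $G^+_{Y,C}$.

Call $t\in I$ *full* if $\ell^+(t)=Y$ or $\ell^-(t)=Y$, and let $K$ be the set of full times. If full times accumulate at $t$ from the right, then $\ell^+(t)=Y$, and likewise on the left. In particular, $K$ is closed in $I$.

*Case 1: some component $(a,b)$ of $I\setminus K$ has $\ell^+(a)=Y$ or $\ell^-(b)=Y$.* Choose $s<t$ in $(a,b)$ with the same type and with all of $Y$ occurring between them. No time of $[s,t]$ is full, so the induction hypothesis gives a decomposition of $[s,t]$. It is a $Y$-loop.

*Case 2: every component $(a,b)$ of $I\setminus K$ has $\ell^+(a)\ne Y$ and $\ell^-(b)\ne Y$.* Then $I$ is not itself a component, so $K\ne\emptyset$. Sorting the full times by the cell of their event partitions $K$ into finitely many locally closed sets. One of them is somewhere dense in $K$. Being open in its closure, it contains a nonempty relatively open subset of $K$. So there are an open interval $J\subseteq I$ meeting $K$ and a cell $C$ such that $e(t)\in C$ for all $t\in K\cap J$. Put
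$$K^\pm=\{t\in J:\ell^\pm(t)=Y\},\qquad G=\bigl(e(K^-),\,e(K^+)\bigr).$$

We claim that $\Gamma(G)=G$. Let $t\in K^+$ and $y\in Y$. Full times accumulate at $t$ from the right, because no component of $I\setminus K$ starts at $t$. So we can choose times $t<k_1<s<k_2$ in $J$, arbitrarily close to $t$, with $k_1,k_2$ full and $\ell(s)=y$.

- If $s\in K^-\cap K^+$, the single node at $s$ is a $(G,y)$-excursion.
- Otherwise, full times do not accumulate on one side of $s$. So $s\in[a,b]\subseteq[k_1,k_2]$ for a component $(a,b)$ of $I\setminus K$. Both $a$ and $b$ are full, so the case hypothesis gives $a\in K^-$ and $b\in K^+$. By induction, $[a,b]$ has a decomposition, which is a $Y$-chain with $y$ in its support. Coherence gives $\ell(b)\triangleright Y$. So it is a $(G,y)$-excursion.

Thus the $(G,y)$-excursions accumulate after $e(t)$. The same argument applies before $e(t)$ for $t\in K^-$, which proves the claim. These excursions end in $K^+$, so $K^+$ is nonempty.

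Finally, $\Gamma$ is monotone and both components of $G$ lie in $C\times\mathbb R$. Hence $G\subseteq G_{Y,C}$ componentwise, and the path over $I$ contains an event of $G^+_{Y,C}$. ∎

### A.6 Proof of Lemma 6

Say that a sketch *realizes* a chain if it has the same ends and support. Single nodes are sketches, and sketches can be concatenated, so it suffices to realize links. A constant link is realized by one gap. For links labelled $Y$ we use induction on $|Y|$. We may thus assume that every $Y$-chain is realized.

Call a sketch a *$Y$-cycle* if it has support $Y$ and equal end types. Every $Y$-loop gives a $Y$-cycle.

*Step 1: arbitrarily short $Y$-cycles start at every $e\in G^+_{Y,C}$.* Write $G=G_{Y,C}$, which is a fixed point by Lemma 4. Take an excursion shortly after $e$, with first event $e'$ and last type $z$. Then
$$e\prec e',\qquad e'\in G^-,\qquad z\in Y,\qquad C_z=C,\qquad z\triangleright Y.$$
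Since $C$ is locally closed, its intersection with some closed ball around the position of $e$ is closed. Choose $e'$ so early that all events $\preceq$-between $e$ and $e'$ have their positions in this ball. We build a $Y$-cycle from $(e,z)$ to $(e',z)$.

A *slot* is a pair $f\prec f'$ with $f\in G^+$ and $f'\in G^-$. Start with the slot $(e,e')$. At stage $j=1,2,\dots$, insert two groups of excursions into each current slot $(f,f')$. Each group has one $(G,y)$-excursion for every $y\in Y$. The first group lies within time $2^{-j}$ of $f$, and the second within time $2^{-j}$ of $f'$.

We can arrange that $f$, the inserted excursions and $f'$ follow one another strictly in the order $\prec$. Indeed, excursions accumulate after $f$ and before $f'$, and $\prec$ is open. So we choose the first group successively closer to $f$, and then the second group successively closer to $f'$. Realize each inserted excursion by a sketch. The intervals left between consecutive objects are slots, and they are used at the next stage.

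Consider an interior time $t$ that is never covered. It lies in nested open slot intervals $(a_j,b_j)$. Insertions are made arbitrarily near both ends of every slot, so neither sequence is eventually constant. The intersection of these intervals is therefore a closed interval $[a,b]$, possibly a point, with $a_j<a$ and $b<b_j$.

The events at $a_j$ and at $b_j$ converge, because $V$ is bounded. Their limits lie in $C$ by the choice of the ball, and they coincide if $a=b$. Assign these limits to $a$ and $b$, label all of $[a,b]$ with $z$, and let $(a,b)$ be a gap if it is nonempty.

Every time now has a type in $Y$. The times without an event form a union of disjoint open intervals, and the label is constant on the closure of each. All assigned events are ordered by $\preceq$, since this relation is closed.

It remains to check coherence where the pieces meet. Just after the left end of any slot, and just before its right end, all types of $Y$ accumulate by construction. Since $a_j\uparrow a$ and $b_j\downarrow b$, they also accumulate just before $a$ and just after $b$. The left conditions at all these points hold by (1). The right conditions hold because $z$ and the last type of every excursion are in the relation $\triangleright$ with $Y$. So we have a $Y$-cycle.

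*Step 2: realizing a link.* Consider a link from $(e,y)$ to $(e',y')$ with $y\triangleright Y$, $y'\in Y$ and $e\in R_Y$. By the definition of $R_Y$ and Step 1, $Y$-cycles accumulate after $e$. Since $Y$ is finite, we may take them all with the same end type $z$.

As $\prec$ is open, we can choose a sequence of these cycles converging to $e$, each ending $\prec$-before the start of the previously chosen one. Join consecutive cycles by gaps of type $z$, and add the node $(e,y)$ at the limit. The types accumulating on its right are exactly $Y$, and $y\triangleright Y$, so this is a sketch.

Each cycle has an event of type $y'$, because the type of a gap also occurs at its ends. Truncate the sketch at such an event $f$, so close to $e$ that $f\prec e'$. Append a gap of type $y'$ from $f$ to $e'$. The result has the required ends and has support $Y\cup\{y\}$.

For a link with $e'\in L_Y$, the $Y$-cycles accumulate before $e'$. Here the cycles from Step 1 are taken short enough to end $\prec$-before $e'$. The mirror image of the preceding construction, using $Y\triangleleft y'$, realizes the link. ∎
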